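\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PCM}{\mathcal{PCM}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\begin{document}
\begin{center}
\Large Switching analysis of simple perturbations:\\
one pairwise comparison can turn the efficiency of the eigenvector on and off $\Theta(n^3)$ times
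\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The efficiency (Pareto optimality) of the principal right eigenvector is studied while one element of an $n\times n$ pairwise comparison matrix is multiplied by $\delta>0$ and its reciprocal is divided by $\delta$. \'Abele-Nagy and Boz\'oki proved that the eigenvector is efficient for every $\delta$ if the initial matrix is consistent. We determine how far this extends to other initial matrices. For $n\ge17$, there are initial matrices arbitrarily close to any consistent one for which the eigenvector switches between efficient and inefficient at least $\frac{4}{27}(n-16)^3$ times as $\delta$ grows. No matrix has as many as $n^3$ switching points, so the order is exact. On the other hand, a large enough perturbation makes the eigenvector of every matrix efficient. For fixed $n\ge4$, if the other elements deviate from a consistent matrix by at most $\varepsilon$ on the logarithmic scale and $\varepsilon\to0$, inefficiency is confined to $|\log\delta|\le(2n-4+o(1))\varepsilon$, and the constant $2n-4$ is best possible.
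\end{abstract}

\section{Introduction}

A decision maker who has compared $n$ alternatives in pairs may reconsider one of the answers. We ask how often the Pareto optimality of the resulting weights can be lost and regained while this single answer is moved in one direction.

A pairwise comparison matrix (PCM) is a positive matrix $\bA=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. The set of PCMs of order $n\ge3$ is denoted by $\PCM_n$. A PCM is consistent if $a_{ik}a_{kj}=a_{ij}$ for all $i,j,k$. The eigenvector method of Saaty \cite{Saaty} takes as weights the positive solution $\bw$ of $\bA\bw=\lambda_{\max}\bw$, which we call the eigenvector of $\bA$ for short. One has $\lambda_{\max}\ge n$, with equality exactly for consistent matrices.

\begin{definition}
A positive vector $\bw$ is \emph{inefficient} for $\bA$ if some positive vector $\bw'$ satisfies
\[
\left|a_{ij}-\frac{w'_i}{w'_j}\right|\le\left|a_{ij}-\frac{w_i}{w_j}\right|\qquad\text{for all } i,j,
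\]
with at least one strict inequality. Otherwise $\bw$ is \emph{efficient}.
\end{definition}

\begin{definition}
Given $\bA\in\PCM_n$ and a positive vector $\bw$, put
\[
b_{ij}=a_{ij}w_j/w_i .
\]
The \emph{associated digraph} has nodes $1,\dots,n$ and an arc $i\to j$ whenever $i\ne j$ and $b_{ij}\le1$. The arc is \emph{strict} if $b_{ij}<1$. A \emph{trap} is a nonempty proper subset $S$ of the nodes that no arc leaves, that is, $b_{ij}>1$ for all $i\in S$, $j\notin S$.
\end{definition}

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:BCC}
A positive vector is efficient if and only if the associated digraph is strongly connected, or equivalently, has no trap.
\end{theorem}

Blanquero, Carrizosa and Conde \cite{BCC} found that the eigenvector may be inefficient, and Boz\'oki \cite{Bozoki} showed that this happens at arbitrarily small inconsistency. \'Abele-Nagy and Boz\'oki \cite{AB} proved that it never happens to a simple perturbed PCM, which is obtained from a consistent one by changing an element and its reciprocal. They also asked for a necessary and sufficient condition for the efficiency of the eigenvector.

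Their theorem has been extended to two perturbed elements by \'Abele-Nagy, Boz\'oki and Reb\'ak \cite{ABR}, and to a perturbed row and column by Furtado and Johnson \cite{FJ}. Three perturbed elements can produce inefficiency, and a class of such matrices is analyzed in \cite{FF,FP}. See \cite{BC} for a recent survey.

Less is known about changing one element of an inconsistent matrix. Csat\'o and Petr\'oczy \cite{CP} showed that the weights and the ranking need not respond monotonically. Fernandes \cite[Theorem 5]{Fernandes} proved that a given inefficient vector becomes efficient after a suitable element is changed, and stated the corresponding assertion for the eigenvector as a consequence. That argument keeps the vector fixed, whereas below the eigenvector moves with the matrix. We know of no earlier bounds for the following problem.

\medskip\noindent
\textbf{Question 1.} As one element of a PCM runs through the positive numbers, how many times, and where, can the eigenvector switch between efficient and inefficient?
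\medskip

By \cite{AB} there is no switch if the initial matrix is consistent. The main contribution of this paper is a construction, arbitrarily close to the consistent case, with at least $\frac4{27}(n-16)^3$ switches for every $n\ge17$ (Theorem \ref{thm:lower}). It matches a general upper bound of $n^3$ up to the constant factor (Theorem \ref{thm:upper}). It also gives a cubic lower bound on the sum of the degrees in any polynomial criterion for the efficiency of the eigenvector (Corollary \ref{cor:degree}). Theorems \ref{thm:large} and \ref{thm:window} describe the part of the result of \cite{AB} that survives: the eigenvector is efficient once the perturbation is large enough compared with the errors in the other elements.

\section{Simple perturbations of an arbitrary pairwise comparison matrix}

For $\bA\in\PCM_n$ and $\delta>0$ let
\[
\bA_\delta=\begin{pmatrix}
1&\delta a_{12}&a_{13}&\dots&a_{1n}\\
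a_{21}/\delta&1&a_{23}&\dots&a_{2n}\\
a_{31}&a_{32}&1&\dots&a_{3n}\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
a_{n1}&a_{n2}&a_{n3}&\dots&1
\end{pmatrix}.
\]
Any other position can be moved to $(1,2)$ by relabelling. Let $\lambda(\delta)$ be the Perron eigenvalue of $\bA_\delta$, and let $\bw(\delta)$ be its eigenvector with sum $1$. Both are real analytic in $\delta$, because the eigenvalue is simple.

\begin{definition}
Let $I(\bA)$ be the set of all $\delta>0$ such that $\bw(\delta)$ is inefficient for $\bA_\delta$. A \emph{switching point} of $\bA$ is a boundary point of $I(\bA)$ in $(0,\infty)$.
\end{definition}

Write $\bJ$ and $\one$ for the matrix and the vector of ones. For $K\ge1$ let
\[
\PCM_n(K)=\{\bA\in\PCM_n : a_{12}=1,\ \ 1/K\le a_{ij}\le K\text{ for all }i,j\}.
\]
A positive diagonal similarity rescales the eigenvector and leaves the numbers $b_{ij}$ unchanged, so it preserves $I(\bA)$. It can take any consistent matrix to $\bJ$, and any PCM into some $\PCM_n(K)$. Thus, for $\bA\in\PCM_n(K)$, one may view $\bA_\delta$ as a simple perturbed PCM whose other elements carry errors of a factor at most $K$. The case $K=1$ is settled in \cite[Section 3]{AB}:
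\begin{equation}\label{eq:AB}
\text{for }\bJ_\delta\text{ with }\delta>1,\text{ the arcs }2\to1,\ 1\to j,\ j\to2\ \ (j\ge3)\text{ are strict},
\end{equation}
and nodes $1$ and $2$ exchange their roles if $\delta<1$.

We shall repeatedly use that traps and strict arcs survive small changes of the matrix, since the eigenvector depends on it continuously.

\begin{lemma}\label{lem:twice}
The function $\lambda(\delta)$ takes each value at most twice.
\end{lemma}
\begin{proof}
We have $\lambda(\delta)^3\ge(\bA_\delta^3)_{11}\ge\delta a_{12}a_{23}a_{31}$. So $\lambda$ is unbounded and, being analytic, is constant on no interval. For fixed $\mu$, the expression $\delta\det(\mu\bI-\bA_\delta)$ is a polynomial of degree at most $2$ in $\delta$. If $\lambda=\mu$ at three points, then $\mu$ is an eigenvalue of every $\bA_\delta$. As the Perron eigenvalue is simple, $\lambda=\mu$ in a neighbourhood of these points, a contradiction.
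\end{proof}

\begin{lemma}\label{lem:ties}
For $i\neq j$, let $T_{ij}$ be the set of all $\delta>0$ such that $b_{ij}=1$ for $\bA_\delta$ and $\bw(\delta)$. Then $|T_{12}|\le1$. If $\{i,j\}\ne\{1,2\}$, then either $T_{ij}=(0,\infty)$ or $|T_{ij}|\le2n-2$.
\end{lemma}
\begin{proof}
If $\delta\in T_{12}$, then $\bw(\delta)$ is a positive eigenvector of the matrix obtained from $\bA$ by replacing its top left $2\times2$ block by $2\bI$. This matrix is nonnegative, irreducible and independent of $\delta$. It therefore determines $\bw(\delta)$, and with it $\delta=w_1/(a_{12}w_2)$.

Let $\{i,j\}\ne\{1,2\}$ and $T=T_{ij}\ne(0,\infty)$. By analyticity, $T$ contains no interval. Let $\bN(\mu)$ be the $(n-1)\times n$ matrix formed by rows $3,\dots,n$ of $\mu\bI-\bA$ and the row $\mathbf e_i^\top-a_{ij}\mathbf e_j^\top$. Then
\[
\delta\in T\iff\bN(\lambda(\delta))\,\bw(\delta)=\mathbf0 .
\]
The first $n-2$ rows of $\bN(\lambda(\delta))$ are independent, because $\lambda(\delta)$ exceeds the spectral radius of every proper principal submatrix of $\bA_\delta$. They annihilate $\bw(\delta)$, and for $\delta\notin T$ the last row does not. Hence the vector of signed maximal minors of $\bN(\mu)$ is not identically zero. Write it as $f(\mu)\bv(\mu)$, where $f$ is the greatest common divisor of the minors, and let $e=\deg f$. Then $\bN(\mu)\bv(\mu)\equiv\mathbf0$, and the components of $\bv$ are polynomials of degree at most $n-2-e$.

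By Lemma \ref{lem:twice}, at most $2e$ points satisfy $f(\lambda(\delta))=0$. Suppose that $\delta\in T$ is not one of them. Then $\bN(\lambda(\delta))$ has rank $n-1$, so $\bv(\lambda(\delta))$ is a nonzero multiple of $\bw(\delta)$. Put
\[
R_l(\mu)=(\mu-1)v_l(\mu)-\sum_{t\ge3}a_{lt}v_t(\mu),\qquad l=1,2.
\]
The first two rows of the eigenvector equation say that, at $\mu=\lambda(\delta)$,
\begin{equation}\label{eq:tworows}
R_1=\delta a_{12}v_2,\qquad R_2=v_1/(\delta a_{12}).
\end{equation}
Thus $\lambda(\delta)$ determines $\delta$, and it is a root of $R=R_1R_2-v_1v_2$.

Assume $R\equiv0$. For $\mu$ near $\lambda(\delta)$, the number $\hat\delta(\mu)=R_1(\mu)/(a_{12}v_2(\mu))$ is positive and satisfies both equations (\ref{eq:tworows}), and the components of $\bv(\mu)$ have a common sign. So $\mu$ is the Perron eigenvalue of $\bA_{\hat\delta(\mu)}$, with eigenvector $\pm\bv(\mu)$, and $\hat\delta(\mu)\in T$. The function $\hat\delta$ is continuous and injective, so $T$ contains an interval, which is false. Therefore $R\not\equiv0$, and $|T|\le2e+2(n-1-e)=2n-2$.
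\end{proof}

\begin{theorem}\label{thm:upper}
Every $\bA\in\PCM_n$ has at most $(n^2-1)(n-2)+1<n^3$ switching points.
\end{theorem}
\begin{proof}
Outside the union of the finite sets $T_{ij}$, the associated digraph is locally constant in $\delta$. By Lemma \ref{lem:ties}, this union has at most $(2n-2)\left(\binom n2-1\right)+1$ elements.
\end{proof}

\section{A nearly consistent matrix with cubically many switching points}

To reach the order of Theorem \ref{thm:upper}, a positive fraction of all pairs must reverse their arcs linearly many times, and these reversals must decide strong connectivity. We first design a digraph depending on a real parameter $y$, in which $\binom k2$ arcs are decisive one after the other. Then we build a PCM in which $y$ is, in effect, a Chebyshev polynomial of $1/\lambda(\delta)$, so that the whole sequence of events is repeated many times.

\begin{lemma}\label{lem:quadratic}
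Let $k\ge2$, $M=\binom k2$ and $U_0=\{\nu_1,\dots,\nu_k,u,v,h\}$. There exist real polynomials $p_i$ $(i\in U_0)$ of degree at most $2$, real numbers $x_{ij}=-x_{ji}$ $(i,j\in U_0)$ and points $y_0<y_1<\dots<y_{2M}$ such that the functions
\[
r_{ij}(y)=x_{ij}+p_j(y)-p_i(y)
\]
have the following properties.
\begin{itemize}
\item[(a)] If $\ell$ is even, there is a nonempty set $S\subseteq U_0\setminus\{h\}$ with $r_{ij}(y_\ell)>0$ for all $i\in S$, $j\in U_0\setminus S$.
\item[(b)] If $\ell$ is odd, $h$ can be reached from every element of $U_0$ by steps $i\to j$ with $r_{ij}(y_\ell)<0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\alpha_i=2^i$ for $1\le i\le k$, and $\beta_{ij}=(\alpha_i+\alpha_j)/2$ for $i<j$. The $\beta_{ij}$ are $M$ distinct integers, and none of them is a power of $2$. Let $y_1<y_3<\dots<y_{2M-1}$ be these integers, and put $y_0=y_1-\frac12$ and $y_\ell=y_{\ell-1}+\frac12$ for even $\ell\ge2$. No $y_\ell$ equals any $\alpha_i$. Define
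\[
p_{\nu_i}(y)=\alpha_iy^2-\alpha_i^2y,\qquad p_u(y)=p_h(y)=Ly,\qquad p_v(y)=0,
\]
\[
x_{\nu_i\nu_j}=(\alpha_j-\alpha_i)\left(\beta_{ij}^2-\tfrac1{16}\right)\ \ (i<j),\qquad x_{\nu_iu}=x_{\nu_ih}=-L\alpha_i,\qquad x_{uh}=1 .
\]
Then $r_{uh}=1$ and
\begin{align*}
r_{\nu_i\nu_j}(y)&=(\alpha_j-\alpha_i)\left((y-\beta_{ij})^2-\tfrac1{16}\right)\qquad(i<j),\\
r_{\nu_iu}(y)=r_{\nu_ih}(y)&=L(y-\alpha_i)-p_{\nu_i}(y).
\end{align*}
Fix $L$ so large that the last expression has the sign of $y-\alpha_i$ at every $y_\ell$, for every $i$. Finally let $x_{vu}=-L'$, and $x_{vj}=L'$ for $j\ne u,v$, with $L'$ so large that $r_{vu}<0<r_{vj}$ at every $y_\ell$. Note that $r_{ji}=-r_{ij}$.

If $\ell$ is even, then $|y_\ell-\beta_{ij}|\ge\frac12$, so $r_{\nu_i\nu_j}(y_\ell)>0$ for all $i<j$. Together with the other signs above, this shows that $S=\{u,v\}\cup\{\nu_i:\alpha_i<y_\ell\}$ satisfies (a).

If $y_\ell=\beta_{ij}$, then $\alpha_i<y_\ell<\alpha_j$, and all steps of $v\to u\to\nu_i\to\nu_j\to h$ are allowed in (b). So are the steps from $\nu_1,\dots,\nu_k$ to $v$.
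\end{proof}

Fix $n$ and put $Z=\left[\frac1{2n},\frac1n\right]$. If $\bB$ is a PCM of order at most $n$ with all elements below $2$, and $z\in Z$, then $\|z(\bB-\bJ)\|_\infty<1$. Hence we can define
\[
\bphi^{\bB}(z)=\bigl(\bI-z(\bB-\bJ)\bigr)^{-1}\one=\sum_{t\ge0}z^t(\bB-\bJ)^t\one .
\]

\begin{lemma}\label{lem:resolvent}
Let $\bA\in\PCM_n$ and $z=1/\lambda_{\max}$, and normalize the eigenvector by $\sum_iw_i=\lambda_{\max}$. Then
\begin{equation}\label{eq:fixed}
\bw=\one+z(\bA-\bJ)\bw .
\end{equation}
If all elements of $\bA$ are below $2$, then $z\in Z$ and $\bw=\bphi^{\bA}(z)$.
\end{lemma}
\begin{proof}
Divide $\lambda_{\max}\bw=\bJ\bw+(\bA-\bJ)\bw$ by $\lambda_{\max}$. For the second claim, use $n\le\lambda_{\max}<2n$.
\end{proof}

Consequently, if $\bA-\bJ$ is block diagonal, the blocks influence one another only through the number $z$. We need three blocks. The first has nodes $h_1,h_2,g_1,g_2$, in this order, and a parameter $0<\gamma<\frac12$:
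\[
\bG=\begin{pmatrix}
1&1&1+\gamma&1-\gamma\\
1&1&1-\gamma&1+\gamma\\[1mm]
\frac1{1+\gamma}&\frac1{1-\gamma}&1&1\\[1mm]
\frac1{1-\gamma}&\frac1{1+\gamma}&1&1
\end{pmatrix},\qquad\kappa=\frac{2\gamma^2}{1-\gamma^2}.
\]
For $\one_h=(1,1,0,0)^\top$ and $\one_g=(0,0,1,1)^\top$ we have $(\bG-\bJ)\one_h=\kappa\one_g$ and $(\bG-\bJ)\one_g=\mathbf0$. Therefore
\begin{equation}\label{eq:G}
\bphi^{\bG}(z)=\one+\kappa z\one_g,\qquad\bigl(\bI-z(\bG-\bJ)\bigr)^{-1}\one_h=\one_h+\kappa z\one_g .
\end{equation}
The other two blocks $\bB$ will have their weights between those of $\bG$:
\begin{equation}\label{eq:between}
1<\varphi^{\bB}_l(z)<1+\kappa z\qquad\text{for all }l\text{ and all }z\in Z .
\end{equation}
Since $Z$ is compact, this is an open condition on $\bB$. By the \emph{cyclic PCM} of order $m\ge3$ with parameter $q$ we mean the matrix with $q$ in the positions $(l,l+1)$ modulo $m$, with $1/q$ in the transposed positions, and with $1$ elsewhere. It is the main ingredient of the example of Boz\'oki \cite{Bozoki}.

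\begin{lemma}\label{lem:blocks}
Let $\kappa>0$, $n\ge4$ and $3\le m\le n$. The following matrices exist, with all elements arbitrarily close to $1$.
\begin{itemize}
\item[(a)] A matrix $\bD\in\PCM_4$ that satisfies (\ref{eq:between}) and whose first two rows are equal.
\item[(b)] A matrix $\bC\in\PCM_m$ that satisfies (\ref{eq:between}) and has $\varphi^{\bC}_l=P_l/Q$, where the polynomial $Q$ has no zero in $Z$, and $P_1,\dots,P_m$ form a basis of the real polynomials of degree at most $m-1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $q=1+t$ and
\[
\bD=\begin{pmatrix}1&1&q&1/q\\1&1&q&1/q\\1/q&1/q&1&q^2\\q&q&1/q^2&1\end{pmatrix}.
\]
Then $\bD-\bJ=O(t)$ and $(\bD-\bJ)\one=t^2(1,1,3,3)^\top+O(t^3)$. Hence
$\bphi^{\bD}(z)=\one+zt^2(1,1,3,3)^\top+O(t^3)$ uniformly on $Z$, and every sufficiently small $t>0$ works.

(b) For the cyclic PCM, every component of $\bphi$ equals $1/(1-z(q+1/q-2))$. So (\ref{eq:between}) holds if $q>1$ is close to $1$, and it holds on a neighbourhood of this matrix.

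For $\bC\in\PCM_m$ put $\bF=\bC-\bJ$ and
\[
\Gamma(\bC)=\det[\one,\bF\one,\dots,\bF^{m-1}\one].
\]
This is a Laurent polynomial in the elements above the diagonal, and we claim that it is not zero. Let $\bY_0$ be the tridiagonal skew-symmetric matrix with ones just above the diagonal. The vectors $\mathbf e_1,\bY_0\mathbf e_1,\dots,\bY_0^{m-1}\mathbf e_1$ are independent. Conjugating $\bY_0$ by an orthogonal matrix that maps $\mathbf e_1$ to $\one/\sqrt m$, we get a skew-symmetric $\bY$ for which $\one,\bY\one,\dots,\bY^{m-1}\one$ are independent. At the elementwise exponential of $t\bY$, which is a PCM,
\[
\Gamma=t^{m(m-1)/2}\left(\det[\one,\bY\one,\dots,\bY^{m-1}\one]+O(t)\right),
\]
and the claim follows.

Thus $\Gamma\ne0$ on a dense set, and we can choose $\bC$ in the above neighbourhood with $\Gamma(\bC)\ne0$. Cramer's rule gives $\varphi_l^{\bC}=P_l/Q$ with $Q(z)=\det(\bI-z\bF)$ and $\deg P_l\le m-1$. If $\sum_l\xi_lP_l\equiv0$, then the power series of $\bphi^{\bC}$ shows that $(\xi_l)$ is orthogonal to every $\bF^t\one$, so it is zero. Hence the $P_l$ form a basis.
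\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $K>1$, let $d\ge1$ and $k\ge2$ be integers, and let $n=2d+k+11$. Some matrix in $\PCM_n(K)$ has at least $2dk(k-1)$ switching points in the interval $(1/K,K)$. In particular, for every $n\ge17$ and every $K>1$, some matrix in $\PCM_n(K)$ has at least
\[
\frac4{27}(n-16)^3
\]
switching points in $(1/K,K)$.
\end{theorem}
\begin{proof}
We may assume $K<2$.

\emph{Step 1: the initial matrix.}
Choose $\bG$, and then $\bD$ and $\bC$ from Lemma \ref{lem:blocks} with $m=2d+1$, with all their elements in $(1/K,K)$. Define $\bA^0$ by
\[
\bA^0-\bJ=(\bD-\bJ)\oplus(\bC-\bJ)\oplus(\bG-\bJ)\oplus\mathbf0_{k+2}.
\]
Its order is $4+(2d+1)+4+(k+2)=n$, and position $(1,2)$ lies in $\bD$. Let $V$ be the node set of $\bC$. Call the nodes of the zero block $\nu_1,\dots,\nu_k,u,v$, and put
\[
W=\{\nu_1,\dots,\nu_k,u,v\},\qquad U=W\cup\{h_1,h_2\}.
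\]
Choose $\Delta\in(1,K)$ such that $\bD_\delta$ satisfies (\ref{eq:between}) for $1\le\delta\le\Delta$, and let $z(\delta)=1/\lambda_{\max}(\bA^0_\delta)$.

For these $\delta$, Lemma \ref{lem:resolvent}, (\ref{eq:G}) and (\ref{eq:between}) describe the eigenvector of $\bA^0_\delta$. It equals $1$ on $U$ and $1+\kappa z(\delta)$ at $g_1,g_2$, and it lies strictly between these values elsewhere. So the following arcs are present and strict:
\begin{itemize}
\item[(i)] $j\to i$ for all $j\notin U$ and $i\in W$;
\item[(ii)] $g_1\to j$ for all $j\notin\{h_1,h_2,g_1,g_2\}$;
\item[(iii)] $h_1\to g_2\to h_2\to g_1\to h_1$.
\end{itemize}
In (i) and (ii) the matrix element is $1$. In (iii) we use $(1+\gamma)(1+\kappa z)>1$ and $(1-\gamma)(1+\kappa z)<1$, the latter because $\kappa<\gamma/(1-\gamma)$. All pairs inside $U$ have $b_{ij}=1$, so their arcs can be decided by an arbitrarily small further perturbation.

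\emph{Step 2: the direction of the further perturbation.}
Take $p_i$, $x_{ij}$ and $y_\ell$ from Lemma \ref{lem:quadratic}. Transfer them to $U$ by letting both $h_1$ and $h_2$ copy $h$, with $x_{h_1h_2}=x_{h_2h_1}=0$. Put $\rho_i=\sum_{j\in U}x_{ij}$ for $i\in U$.

The function $z(\delta)$ is analytic and, by Lemma \ref{lem:twice}, nonconstant. So it maps some closed subinterval of $(1,\Delta)$ strictly monotonically onto an interval $[z_0,z_0+\eta_0]\subseteq Z$. For $0<\eta\le\eta_0$ let
\[
y(z)=y_0+\frac{y_{2M}-y_0}{2}\left(1+\mathcal T_d\!\left(\frac{2(z-z_0)}{\eta}-1\right)\right),
\]
where $\mathcal T_d$ is the Chebyshev polynomial, $\mathcal T_d(\cos\vartheta)=\cos d\vartheta$. While $z$ runs through $[z_0,z_0+\eta]$, the value $y(z)$ runs through $[y_0,y_{2M}]$ exactly $d$ times, back and forth.

The polynomial $p_i(y(z))$ has degree at most $2d=m-1$. By Lemma \ref{lem:blocks}(b), for each $i\in U$ there are unique numbers $x_{il}$ $(l\in V)$ with
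\[
\sum_{l\in V}x_{il}P_l(z)=Q(z_0)\left(\frac{p_i(y(z))}{z_0}-\rho_i\right).
\]
They are the same for $h_1$ and $h_2$. Define
\begin{align*}
\psi_i(z)&=z\Bigl(\rho_i+\sum_{l\in V}x_{il}\varphi^{\bC}_l(z)\Bigr)\\
&=\frac{zQ(z_0)}{z_0Q(z)}\,p_i(y(z))+z\rho_i\left(1-\frac{Q(z_0)}{Q(z)}\right).
\end{align*}
On $[z_0,z_0+\eta]$, the values $p_i(y(z))$ are bounded independently of $\eta$. Hence the maximum of $|\psi_i(z)-p_i(y(z))|$ over this interval tends to $0$ with $\eta$. Fix $\eta$ so small that, for all $i,j\in U$ and all $z$ in the interval,
\begin{equation}\label{eq:signs}
\begin{gathered}
x_{ij}+\psi_j(z)-\psi_i(z)\ \text{ has the sign of }\ r_{ij}(y_\ell)\\
\text{whenever }y(z)=y_\ell\text{ and }r_{ij}(y_\ell)\ne0 .
\end{gathered}
\end{equation}
Complete the numbers $x_{ij}$ $(i\in U,\ j\in U\cup V)$ to a skew-symmetric $n\times n$ matrix $\bX$, with zeros in all remaining positions.

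Put $N=2dM=dk(k-1)$. The $d$ passes of $y$ provide points
\[
1<\delta_0<\delta_1<\dots<\delta_N<\Delta
\]
such that $z(\delta_s)\in[z_0,z_0+\eta]$, and $y(z(\delta_s))=y_\ell$ for some $\ell$ of the same parity as $s$. From now on $\bX$ and these points are fixed.

\emph{Step 3: the eigenvector after the perturbation.}
For small $\tau>0$ let
\[
\bA^\tau=\left[a^0_{ij}e^{\tau x_{ij}}\right]\in\PCM_n(K).
\]
Fix $\delta=\delta_s$, and write $\bF=\bA^0_\delta-\bJ$ and $\bphi=\bphi^{\bA^0_\delta}$. The matrix $\bX$ vanishes wherever $\bA^0_\delta$ differs from $1$, so $\bA^\tau_\delta=\bA^0_\delta+\tau\bX+O(\tau^2)$. Consequently, uniformly for $z\in Z$,
\[
\bphi^{\bA^\tau_\delta}(z)=\bphi(z)+\tau(\bI-z\bF)^{-1}z\bX\bphi(z)+O(\tau^2).
\]
The vector $z\bX\bphi(z)$ has the component $\psi_i(z)$ at $i\in U$, and $0$ at $g_1,g_2$. In particular, its restriction to the nodes of $\bG$ is $\psi_{h_1}(z)\one_h$. The block diagonal matrix $(\bI-z\bF)^{-1}$ leaves the components in $U$ unchanged: it is the identity on $W$, and (\ref{eq:G}) applies to $h_1,h_2$.

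Now substitute $z=1/\lambda_{\max}(\bA^\tau_\delta)$, which tends to $z(\delta)$ as $\tau\to0$. By Lemma \ref{lem:resolvent}, the eigenvector of $\bA^\tau_\delta$ satisfies $w_i=1+\tau\psi_i(z(\delta))+o(\tau)$ for $i\in U$. Therefore
\[
b_{ij}=1+\tau\bigl(x_{ij}+\psi_j(z(\delta))-\psi_i(z(\delta))\bigr)+o(\tau),\qquad i,j\in U .
\]
There are only finitely many points $\delta_s$. By (\ref{eq:signs}), we can fix $\tau>0$ so small that at each of them the strict arcs (i)--(iii) persist, and $b_{ij}-1$ has the sign of $r_{ij}(y_\ell)$ for all $i,j\in U$ with $r_{ij}(y_\ell)\ne0$.

\emph{Step 4: counting.}
Let $s$ be even, and take the set $S\subseteq W$ of Lemma \ref{lem:quadratic}(a). No arc goes from $S$ to $U\setminus S$, and by (i) none goes from $S$ to a node outside $U$. So $S$ is a trap.

Let $s$ be odd. Every node of $W$ reaches $h_1$ by Lemma \ref{lem:quadratic}(b). So does every node outside $U$ by (i), and so does $h_2$ by (iii). Conversely, $h_1$ reaches every node by (iii) and (ii). Thus the strict arcs form a strongly connected digraph.

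By Theorem \ref{thm:BCC}, the eigenvector of $\bA^\tau_\delta$ is inefficient for all $\delta$ near $\delta_s$ if $s$ is even, and efficient for all $\delta$ near $\delta_s$ if $s$ is odd. Each of the $N$ intervals $(\delta_{s-1},\delta_s)$ therefore contains a switching point. The first two rows of $\bA^\tau$ are equal, so interchanging nodes $1$ and $2$ turns $\bA^\tau_\delta$ into $\bA^\tau_{1/\delta}$. This gives $N$ further switching points in $(1/K,1)$, and $2dk(k-1)$ in total.

For $n\ge17$ take $d=\lfloor(n-11)/6\rfloor$ and $k=n-11-2d$. Then $d\ge(n-16)/6$ and $k>k-1\ge\frac23(n-16)$, which gives the last claim.
\end{proof}

\begin{remark}
The conclusion rests on finitely many strict inequalities. Hence it holds on a nonempty relatively open subset of $\PCM_n(K)$, and in particular for some matrices with rational elements.
\end{remark}

The theorem limits how simple a condition answering the question of \cite{AB} can be, even for nearly consistent matrices.

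\begin{corollary}\label{cor:degree}
Let $n\ge17$. Suppose that, in a neighbourhood of some consistent matrix, the efficiency of the eigenvector is determined by the signs of finitely many real polynomials in the elements above the diagonal. Then, for each $i<j$, the degrees of these polynomials in the single variable $a_{ij}$ add up to at least $\frac4{27}(n-16)^3$.
\end{corollary}
\begin{proof}
After relabelling and a diagonal similarity, Theorem \ref{thm:lower} with $K$ close to $1$ gives an open segment inside the neighbourhood, on which only $a_{ij}$ and its reciprocal vary, with that many switching points. Each of them is a root of one of the polynomials that do not vanish identically on the segment.
\end{proof}

\section{Location of the switching points}

A large perturbation restores the digraph (\ref{eq:AB}), whatever the other elements are.

\begin{theorem}\label{thm:large}
Let $n\ge3$, $K\ge1$ and $\bA\in\PCM_n(K)$. If $\max\{\delta,1/\delta\}\ge25K^{14}n^2$, then the eigenvector of $\bA_\delta$ is efficient. For fixed $K>1$ the order $n^2$ is best possible: there is $c>0$ such that, for all large $n$, some $\bA\in\PCM_n(K)$ has $cn^2\in I(\bA)$.
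\end{theorem}
\begin{proof}
Interchanging nodes $1$ and $2$ if necessary, assume $\delta\ge25K^{14}n^2$. Write $\lambda=\lambda(\delta)$ and let $\sum_iw_i=1$. From
\[
\lambda^3\ge(\bA_\delta^3)_{11}\ge\delta(n-2)/K^2>8n^3K^{12}
\]
we get $\lambda>2nK^4$. The eigenvector equation gives $w_l\le K/\lambda$ for $l\ge2$, and $w_j\ge1/(K\lambda)$ for $j\ge3$. Hence $1-w_1<1/(2K^3)$, and the second row gives
\[
\lambda w_2\le1/\delta+K(1-w_1)<1/K^2 .
\]
For $j\ge3$ it follows that $w_j/w_2>K$ and $w_1/w_j>\lambda/(2K)>K$, so $1\to j\to2$. Finally, $\sum_lb_{1l}=\lambda\ge n$ and $b_{1j}<1$ $(j\ge3)$ force $b_{12}>1$, so $2\to1$. The digraph is strongly connected.

For the second claim put $\theta=K+1/K-2$, so that $1<1+\theta<K$, and fix $0<c<\theta/(1+\theta)$. Place the cyclic PCM with parameter $K$ on the nodes $4,\dots,n$. Let $a_{32}=1/a_{23}=1+\theta$, let all other elements be $1$, and take $\delta=cn^2$, with $n\ge6$ so large that $\delta>1+\theta$. By symmetry $w_4=\dots=w_n$. With the normalization of Lemma \ref{lem:resolvent}, equation (\ref{eq:fixed}) for $\bA_\delta$ reads
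\begin{gather*}
w_1=1+z(\delta-1)w_2,\qquad w_3=1+z\theta w_2,\qquad w_j=1+z\theta w_j\quad(j\ge4),\\
w_2=1-z\left(1-\frac1\delta\right)w_1-\frac{z\theta}{1+\theta}\,w_3,
\end{gather*}
where $z\le1/n$. Thus $w_2<1<w_j$ for $j\ge4$, which gives $w_3<w_j$, and also $w_3<w_1$. Moreover $w_1<1+cn$ and $w_3<1+\theta/n$, so $w_2>1-c-(1+\theta)/n$. Since $(1+\theta)(1-c)>1$, we have $(1+\theta)w_2>w_3$ for large $n$. Then $\{3\}$ is a trap.
\end{proof}

For small errors, the threshold can be determined with its leading constant. The proof uses the classical fact that the eigenvector and the row geometric mean agree to first order near a consistent matrix (see, e.g., \cite{GR}). In our notation it follows from Lemma \ref{lem:resolvent}: if a PCM of order $n$ has elements $\exp(t\,y_{ij}+o(t))$ as $t\to0$, then
\begin{equation}\label{eq:first}
w_i=1+t\bar y_i+o(t),\qquad\text{where }\ \bar y_i=\frac1n\sum_jy_{ij}.
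\end{equation}

\begin{theorem}\label{thm:window}
For fixed $n\ge4$ let
\[
\omega_n(\varepsilon)=\sup\{|\log\delta| : \delta\in I(\bA),\ \bA\in\PCM_n(e^\varepsilon)\}.
\]
Then $\omega_n(\varepsilon)/\varepsilon\to2n-4$ as $\varepsilon\to0^+$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Suppose that $c>2n-4$ and that, along a sequence $\varepsilon\to0$, there are $\bA\in\PCM_n(e^\varepsilon)$ and $\delta=e^t\in I(\bA)$ with $|t|\ge c\varepsilon$. By symmetry we may take $t>0$. By Theorem \ref{thm:large}, the values $\delta$ are bounded. They have no limit point $\delta^*>1$, because the strict arcs (\ref{eq:AB}) of $\bJ_{\delta^*}$ would persist in nearby matrices and make the eigenvector efficient. So $t\to0$.

Pass to a subsequence on which the trap $S$ is the same and the elementwise logarithm of $\bA_\delta$, divided by $t$, converges to a skew-symmetric matrix $[y_{ij}]$. Then $y_{12}=1$, and $|y_{ij}|\le1/c$ for $\{i,j\}\ne\{1,2\}$. By (\ref{eq:first}),
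\[
b_{ij}=1+t\sigma_{ij}+o(t),\qquad\sigma_{ij}=y_{ij}+\bar y_j-\bar y_i .
\]
The matrix $[\sigma_{ij}]$ is skew-symmetric with zero row sums. So the elements with $i\in S$, $j\notin S$ add up to zero. They are nonnegative because $S$ is a trap, hence all of them vanish.

If $S$ contains exactly one of the nodes $1,2$, then $\bar y_1-\bar y_2=1$. This gives $n=2+\sum_{j\ge3}(y_{1j}-y_{2j})\le2+2(n-2)/c$, that is, $c\le2$.

Otherwise, let $H$ be the one of $S$ and its complement that contains both nodes, and take $s\notin H$. From $\sigma_{1s}=\sigma_{2s}=0$ we get $\bar y_1-\bar y_2=y_{1s}-y_{2s}\le2/c$. From $\sum_{j\in H}(\sigma_{1j}-\sigma_{2j})=0$ we get
\[
2=|H|(\bar y_1-\bar y_2)-\sum_{j\in H\setminus\{1,2\}}(y_{1j}-y_{2j})\le\frac{4|H|-4}{c}\le\frac{4n-8}{c}.
\]
Both cases contradict $c>2n-4$.

\emph{Lower bound.} We border an inconsistent matrix by its own eigenvector, a device of Furtado and Johnson \cite[Corollary 22]{FJ} that extends the example of \cite{Bozoki}. Let $0<c<2n-4$ and $\delta=e^{c\varepsilon}$. Let $\bB\in\PCM_{n-1}$ have $e^{-\varepsilon}$ in the positions $(1,j)$ and $e^{\varepsilon}$ in the positions $(2,j)$ for $j\ge3$, and $1$ elsewhere above the diagonal. Then $\bB_\delta$ is inconsistent, so its Perron eigenvalue $\mu$ exceeds $n-1$. By (\ref{eq:first}), applied with order $n-1$, its eigenvector $\bv$ satisfies
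\[
v_1=1+\frac{c-n+3}{n-1}\,\varepsilon+o(\varepsilon),\qquad v_2=1-\frac{c-n+3}{n-1}\,\varepsilon+o(\varepsilon),
\]
and $v_j=1+o(\varepsilon)$ for $j\ge3$. Extend $\bB$ to $\bA\in\PCM_n$ by $a_{in}=v_i$. Since $|c-n+3|<n-1$, we have $\bA\in\PCM_n(e^\varepsilon)$ for small $\varepsilon$.

Let $\xi$ be the positive root of $\xi^2+(\mu-1)\xi=n-1$. Then $(v_1,\dots,v_{n-1},\xi)^\top$ is the eigenvector of $\bA_\delta$, with eigenvalue $\mu+\xi$. As $\mu>n-1$, we have $\xi<1$. So $b_{ni}=1/\xi>1$ for all $i<n$, and $\{n\}$ is a trap. Hence $\omega_n(\varepsilon)\ge c\varepsilon$ for all small $\varepsilon$.
\end{proof}

\section{A numerical example}

Repeated switching already occurs with four alternatives and small integer judgments.

\begin{example}
Let
\[
\bA_\delta=\begin{pmatrix}1&\delta&1/2&1\\1/\delta&1&2&1\\2&1/2&1&1\\1&1&1&1\end{pmatrix},\qquad\xi=\frac{\sqrt{73}-5}{4}=0.8860\ldots
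\]
Using $\xi(\xi+7/2)=\xi+3$, one checks that $\bA_{1/8}$ and $\bA_2$ both have the Perron eigenvalue $\xi+7/2$, with eigenvectors
\[
(1/2,\,2,\,\xi,\,1)^\top\qquad\text{and}\qquad(1,\,1,\,1,\,\xi)^\top,
\]
respectively. In the first case $b_{3j}=1/\xi>1$ for all $j\ne3$, and in the second $b_{4j}=1/\xi>1$ for all $j\ne4$. Both eigenvectors are inefficient.

The eigenvector of a PCM with a consistent principal submatrix of order $n-1$ is efficient \cite[Theorem 25]{FJ}. This applies to $\bA_{1/4}$, with nodes $1,2,3$, and to $\bA_1$, with nodes $1,2,4$. Together with Theorem \ref{thm:large} we obtain
\[
\begin{array}{c|cccccc}
\delta&\text{near }0&1/8&1/4&1&2&\text{large}\\\hline
\text{efficient}&\text{yes}&\text{no}&\text{yes}&\text{yes}&\text{no}&\text{yes}
\end{array}
\]
so there are at least four switching points.
\end{example}

\section{Conclusions and open questions}

The theorem of \'Abele-Nagy and Boz\'oki tolerates errors in the other comparisons when the perturbation dominates them. For fixed $n\ge4$ and small errors, the factor needed on the logarithmic scale is asymptotically $2n-4$. For smaller perturbations the theorem can fail as often as algebra permits, up to a constant factor: a consistent matrix has no switching point, but the maximum in each of its neighbourhoods has order $n^3$.

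This also bears on the relation between efficiency and the level of inconsistency, raised in \cite{AB}. Half of the switches constructed in Theorem \ref{thm:lower} take place while $\lambda_{\max}$ changes strictly monotonically and stays as close to $n$ as we wish.

The leading constant of the maximal number of switching points remains open. Our bounds are $4/27$ and $1$, and the answer may be smaller near consistency than in general. We made no attempt to optimize the power of $K$ in Theorem \ref{thm:large}. Finally, the elements in our construction are finely tuned and the switching points may lie very close together. It would be interesting to know how many switches are possible when all the fixed elements come from Saaty's scale $1/9,\dots,1/2,1,2,\dots,9$.

\begin{thebibliography}{99}

\bibitem{AB} K. \'Abele-Nagy and S. Boz\'oki. Efficiency analysis of simple perturbed pairwise comparison matrices. \emph{Fundamenta Informaticae}, 144(3--4):279--289, 2016.

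\bibitem{ABR} K. \'Abele-Nagy, S. Boz\'oki and \"O. Reb\'ak. Efficiency analysis of double perturbed pairwise comparison matrices. \emph{Journal of the Operational Research Society}, 69(5):707--713, 2018.

\bibitem{BCC} R. Blanquero, E. Carrizosa and E. Conde. Inferring efficient weights from pairwise comparison matrices. \emph{Mathematical Methods of Operations Research}, 64:271--284, 2006.

\bibitem{Bozoki} S. Boz\'oki. Inefficient weights from pairwise comparison matrices with arbitrarily small inconsistency. \emph{Optimization}, 63:1893--1901, 2014.

\bibitem{BC} S. Boz\'oki and L. Csat\'o. Theoretical properties of the eigenvector method. arXiv:2603.24274, 2026.

\bibitem{CP} L. Csat\'o and D. G. Petr\'oczy. On the monotonicity of the eigenvector method. \emph{European Journal of Operational Research}, 292(1):230--237, 2021.

\bibitem{Fernandes} R. Fernandes. Condensation of the digraph associated with a reciprocal matrix and a vector. arXiv:2607.10279, 2026.

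\bibitem{FF} R. Fernandes and S. Furtado. Efficiency of the principal eigenvector of some triple perturbed consistent matrices. \emph{European Journal of Operational Research}, 298(3):1007--1015, 2022.

\bibitem{FP} R. Fernandes and S. Palheira. Triple perturbed consistent matrix and the efficiency of its principal right eigenvector. \emph{International Journal of Approximate Reasoning}, 170:109204, 2024.

\bibitem{FJ} S. Furtado and C. R. Johnson. Efficiency analysis for the Perron vector of a reciprocal matrix. \emph{Applied Mathematics and Computation}, 480:128913, 2024. Statements are numbered as in arXiv:2404.13713.

\bibitem{GR} C. Genest and L.-P. Rivest. A statistical look at Saaty's method of estimating pairwise preferences expressed on a ratio scale. \emph{Journal of Mathematical Psychology}, 38(4):477--496, 1994.

\bibitem{Saaty} T. L. Saaty. A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology}, 15(3):234--281, 1977.

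\end{thebibliography}
\end{document}
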